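# False change points from under-segmented images: a sharp consistency threshold for MDL

Claude

*Autonomous unpublished manuscript*

## Abstract

Change points in a time series of Poisson images can be estimated, jointly with a segmentation of each image, by the minimum description length (MDL) principle. Simulations have shown that false change points appear when the segmentation is given too few seeds. This paper determines when under-segmentation has this effect and how large the effect is. The answer depends on an explicit index $\eta$ of the competition among the available segmentations, and on the number $d$ of intensities in the best one. The MDL estimate of the number of change points is consistent if and only if the best fitted image is unique and $\eta\ge 2/(d+4)$. Below this threshold, $n$ images yield of the order of $n\{n^4(\log n)^{d'}\}^{-\eta/(2-\eta d)}$ false change points, where $d'$ is the dimension of the strongest competitor. If two fitted images are tied, the false positive rate grows linearly with the signal level until it saturates. For well separated point sources with power-law contrasts, the probability of consistency is found in closed form. One additional pass over the data restores consistency.

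## 1. Introduction

An astronomical image usually holds more structure than a segmentation can afford to describe. Faint sources are absorbed into the background, and smooth profiles become a few flat regions. When the purpose of the analysis is to find variability, it matters whether these purely spatial errors can be mistaken for changes in time.

Xu et al. (2021) proposed an MDL criterion for joint change point detection and image segmentation, with regions produced by seeded region growing (Adams & Bischof 1994). Following Davis & Yau (2013), they established consistency when the true segmentation is available and the fitted change points are a fixed fraction of the series apart. In simulations with too few seeds, they found a false positive rate that *increased* with the signal level, and suggested that the extra change points absorb variation left unexplained in space.

Existing change point theory does not cover this situation. For example, Wang, Yu & Rinaldo (2020) and Verzelen et al. (2023) obtained optimal guarantees for penalized least squares, with a segment model that contains the true mean. Davis, Hancock & Yao (2016) found an inconsistency of MDL for autoregressions, caused by the choice of variance estimator. Song, Banerjee & Kosorok (2016) studied misspecification in the time direction, where a step is fitted to a smooth curve.

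Two other lines of work are closer. The first concerns misspecified models without change points. Berk (1966) and Vuong (1989) described the fluctuations between equally wrong models, and Grünwald & Langford (2007) showed that MDL can be inconsistent under misspecification. Our index $\eta$ is the largest exponent, up to 1, for which the *central condition* of van Erven et al. (2015) holds.

The second concerns switching between two fully known models at a constant cost, which is the ground state problem of the random field Ising chain. In the unbalanced case, switches come from rare climbs of a random walk with negative drift (Iglehart 1972; Derrida & Hilhorst 1983; Karlin & Dembo 1992). In the balanced case they come from diffusive fluctuations (Collin, Giacomin & Hu 2024; Collin 2025). We borrow both mechanisms. On their own they would suggest a threshold of $\eta=1/2$. MDL, however, refits the intensities on every interval and charges for them according to its length, and this changes both the threshold and the growth rate.

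Here we allow an arbitrary family of segmentations and place no restriction on the number or spacing of fitted change points. We give a necessary and sufficient condition for consistency, including the boundary case, and the exact order of the number of false change points when it fails. To our knowledge neither was known.

## 2. Methodology

We model a shortage of seeds by restricting the partitions from which MDL may choose. Section 2.1 defines the estimator, Section 2.2 the index $\eta$, and Section 2.3 states the main result. All proofs are in Appendix A. Table 1 collects the notation.

**Table 1.** Notation

| Notation | Definition |
|---|---|
| $N_I,\ N_W,\ n$ | numbers of pixels, energy bands and time bins |
| $j=(i,w)$ | a cell, that is, a pixel and a band |
| $s,\ \lambda$ | signal level and true image; expected counts are $s\lambda_j$ |
| $\mathcal F$ | family of available partitions of the pixels |
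| $\Pi_R$ | averaging over the regions of $R$, band by band |
| $d_R$ | $N_W$ times the number of regions of $R$ |
| $K^o,\ \hat K$ | true and fitted numbers of change points |

### 2.1. Modeling an Under-Segmented Image Series

Fix $0=\nu_0<\dots<\nu_{K^o+1}=1$ and let $\tau^o_k=\lfloor n\nu_k\rfloor$. The counts $y_{j,t}$ are independent and Poisson, with mean $s\lambda^{(k)}_j$ for $t\in(\tau^o_{k-1},\tau^o_k]$. The numbers $N_I$ and $N_W$ are fixed.

Let $\mathcal F$ be any fixed nonempty family of partitions. One example is the set of partitions into connected regions that each contain a seed. A *configuration* consists of a division of time into intervals $I_1,\dots,I_{K+1}$ and a partition $R_k\in\mathcal F$ for each. The estimator is any configuration that minimizes

$$
\mathrm{MDL}=\kappa K\log n+\sum_{k=1}^{K+1}\Big\{c_{R_k}+\frac{d_{R_k}}2\log|I_k|-\sum_{t\in I_k}\sum_j y_{j,t}\log\hat\mu^{(k)}_j\Big\}. \tag{1}
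$$

Here $\hat\mu^{(k)}$ is $\Pi_{R_k}$ applied to the mean image on $I_k$. For a partition into $m$ regions with areas $a_h$ and perimeters $b_h$,

$$
c_R=m\log N_I+\frac{\log3}2\sum_hb_h+\frac{N_W}2\sum_h\log a_h\ \ge 0 .
$$

With $\kappa=1$ this is the criterion of Xu et al. (2021). We allow any fixed $\kappa\ge1$ to see whether a heavier penalty helps.

### 2.2. Competition Between Segmentations

The misfit of a partition $R$ to a positive image $\lambda$ is

$$
D(R)=\sum_j\lambda_j\log\{\lambda_j/(\Pi_R\lambda)_j\}.
$$

Call $R$ *optimal* if it minimizes $D$ over $\mathcal F$, and a *rival* otherwise. The images $\Pi_R\lambda$ with $R$ optimal are the *best fits*. The image $\lambda$ is *tied* if it has more than one best fit, as can happen by symmetry.

For an untied image, let $\mu^*$ be the best fit and $d$ the smallest $d_R$ among optimal partitions. With products and powers taken cell by cell, define

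$$
\Psi_R(u)=\sum_j\big[\Pi_R\{\lambda(\mu^*)^{-u}\}\big]_j^{1/(1-u)}-\sum_j\lambda_j,\qquad 0\le u<1. \tag{2}
$$

For a rival, $\Psi_R$ has at most one zero in $(0,1)$, by Lemma 1. Call it $\eta_R$, with $\eta_R=1$ if there is none. Let

$$
\eta=\min_{R\ \text{rival}}\eta_R,\qquad d'=\min\{d_R: R\text{ a rival},\ \eta_R=\eta\},
$$

with $\eta=1$ if there are no rivals. We call $\lambda$ **stable** if it is untied and

$$
\eta\ \ge\ \eta_c:=\frac{2}{d+4\kappa}. \tag{3}
$$

Condition (3) is equivalent to $\Psi_R(\eta_c)\le0$ for all $R\in\mathcal F$. It is unchanged when $\lambda$ is multiplied by a constant.

### 2.3. Statistical Consistency

**Assumption 1.** All $\lambda_j^{(k)}$ are positive.

**Assumption 2.** Consecutive images $\lambda^{(k)}$ and $\lambda^{(k+1)}$ have no best fit in common.

The second assumption says that the true changes are visible through $\mathcal F$. It is empty when $K^o=0$. We write $\hat K\asymp_P r_n$ if $\hat K/r_n$ and $r_n/\hat K$ are both bounded in probability.

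**Theorem 1.** *Under Assumptions 1 and 2, fix $s$ and let $n\to\infty$.*

*(a) If every $\lambda^{(k)}$ is stable, then $P(\hat K=K^o)\to1$ and $\hat\tau_k-\tau^o_k=O_P(1)$ for each $k$.*

*(b) If no $\lambda^{(k)}$ is tied but some are not stable, then $\hat K\asymp_P r_n$, where $r_n$ is the maximum over the unstable images of*

$$
n\,\big\{n^{4\kappa}(\log n)^{d'}\big\}^{-\eta/(2-\eta d)} .
$$

*The power of $n$ here lies strictly between 0 and 1.*

*(c) If some $\lambda^{(k)}$ is tied, then $\hat K\asymp_P n\min\{1,\ s/\log^2n\}$. This also holds when $s=s_n$ is any sequence bounded away from zero.*

*In particular, $\hat K$ is consistent if and only if every true image is stable.*

If $\mathcal F$ can represent $\lambda$ exactly, Jensen's inequality in (2) gives $\eta=1$. Part (a) then gives consistency in probability without the spacing constraint of Xu et al. (2021).

If $\mathcal F$ holds a single partition, then again $\eta=1$, however poor that partition is. Unexplained spatial variation alone therefore never causes inconsistency. The cause is competition between different imperfect segmentations.

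### 2.4. Practical Considerations

More photons cannot make an unstable image stable, because $\eta$ does not depend on $s$. Section 4 shows that no fixed $\kappa$ suffices for all images either. The competition can instead be removed directly.

**Theorem 2.** *Let $\hat R$ be the common refinement of the partitions used by the minimizer of (1). Minimize (1) again with $\mathcal F=\{\hat R\}$. Under Assumptions 1 and 2, with $s$ fixed, the new estimate satisfies the conclusion of Theorem 1(a), whether or not the images are stable.*

The second pass needs no further segmentation. It is a dynamic program on the photon totals of the regions of $\hat R$.

## 3. Varying the Signal Level

The simulations of Xu et al. (2021) fix $n$ and increase $s$. Their false positive rate levels off in some experiments and rises in the under-seeded ones. In this regime the exact minimizer has two different limits.

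**Theorem 3.** *Let $K^o=0$, let $\lambda$ be positive, fix $n\ge2$, and let $s\to\infty$.*

*(a) If exactly one partition $R^*$ is optimal, then $\hat K$ converges in distribution to the number of change points in the maximizer of*

$$
\sum_{k=1}^{K+1}\Big\{\frac{|\sum_{t\in I_k}Z_t|^2}{2|I_k|}-c_{R^*}-\frac d2\log|I_k|\Big\}-\kappa K\log n ,
$$

*where the $Z_t$ are independent standard normal vectors in $\mathbb R^d$. This limit does not involve the misfit.*

*(b) If $\lambda$ is tied, then $\liminf E\hat K/(n-1)\ge1/2$.*

Thus a bright and perfectly steady tied image is cut, on average, at half or more of all possible times.

## 4. Application to Point Source Fields

On a square grid let $\lambda_{i,w}=\beta_w\rho(i)$, with all $\beta_w>0$. The contrast $\rho$ equals 1 except at $q$ source pixels, where it takes the values $\rho_1>\dots>\rho_q>1$. Let $\mathcal F$ consist of *all* partitions into at most $m+1$ connected regions, where $1\le m<q$. Let $\Delta$ be the smallest distance between two sources.

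**Theorem 4.** *For large $\Delta$, the only optimal partition isolates the $m$ brightest source pixels, and*

$$
\eta\ \longrightarrow\ 1-\frac{\log\rho_{m+1}}{\log\rho_m}\qquad(\Delta\to\infty).
$$

*If the contrasts are the ordered values of $q$ independent draws with $P(\rho>x)=x^{-\alpha}$, $x\ge1$, then for every $\alpha>0$*

$$
P(\lambda\text{ is stable})\ \longrightarrow\ \prod_{i=m+1}^q\frac{i}{i+\theta},\qquad\theta=\frac{2m}{N_W(m+1)+4\kappa-2}.
$$

For illustration take one band and $\kappa=1$. With two regions and a brighter source of contrast 64, the limiting boundary of stability lies at contrast 16 for the second source. At contrast 32 we have $\eta\to1/6$, and the power of $n$ in the number of false change points tends to $3/5$.

With four regions and $q$ power-law sources, the limiting probability of stability is $4/(q+1)$. A field of 19 sources is therefore unstable four times out of five.

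## 5. Summary

We have characterized when under-segmentation destroys the consistency of MDL change point detection, found the order of the number of false change points in each remaining case, and given a consistent correction. Instability needs no exact symmetry, and it is typical of fields with many unresolved sources.

The results concern the exact minimizer over a fixed family of partitions. Seeded region growing with greedy elimination adds an optimization error that we have not analyzed, and we do not claim that ties caused the particular curves of Xu et al. (2021). Our constants also depend on the image and may be large. Future work could treat the greedy search and give bounds that are explicit in $N_I$.

## Appendix A. Statistical Consistency

Positive constants $c,C$ may change from line to line. They do not depend on $n$. "With high probability" (whp) means with probability tending to 1. When $s$ is fixed we absorb it into $\lambda$.

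### A.1. Scores

For each true interval choose a best fit $\mu^*$, and let $\mu^*(t)$ be the one in force at time $t$. Let $\mathcal M_R$ be the set of nonnegative images fixed by $\Pi_R$. Define

$$
S_I(\mu)=\sum_{t\in I}\sum_j\Big\{y_{j,t}\log\frac{\mu_j}{\mu^*_j(t)}-\mu_j+\mu_j^*(t)\Big\},
$$

$$
G_R(I)=\max_{\mu\in\mathcal M_R}S_I(\mu),\qquad X_R(I)=G_R(I)-c_R-\frac{d_R}2\log|I| .
$$

The *score* of a configuration at penalty $\Gamma\ge0$ is $W=\sum_kX_{R_k}(I_k)-K\Gamma$. Fitted and observed total counts agree, so minimizing (1) is the same as maximizing $W$ at $\Gamma=\kappa\log n$.

In Sections A.1–A.3 we consider one true interval, relabeled $(0,n']$, with $cn\le n'\le n$. We write $G_R(\ell)$ and $X_R(\ell)$ when $I=(0,\ell]$, extending the i.i.d. sequence if necessary.

Let $h(k,x)=k\log(k/x)-k+x$. For positive $\mu\in\mathcal M_R$,

$$
G_R(\ell)=S_{(0,\ell]}(\mu)+\xi,\qquad \xi=\sum_Ah(V_A,\ \ell|A|\mu_A). \tag{A1}
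$$

Here $A$ runs over the $d_R$ groups of cells formed by a region and a band, and $V_A$ is the total count in $A$. Put $\Lambda_R(u)=(1-u)\Psi_R(u)$, using the chosen $\mu^*$ in (2) if $\lambda$ is tied.

**Lemma 1.** *The function $\Lambda_R$ is smooth and convex on $[0,1)$, with $\Lambda_R(0)=0$ and $\Lambda_R'(0)=\min_{\mathcal F}D-D(R)$. If $\lambda$ is untied and $R$ is optimal, then $\Lambda_R\equiv0$. For all $\ell\ge1$ and $0<u<1$,*

$$
Ee^{uG_R(\ell)}\le\Big(\frac{1+u}{1-u}\Big)^{d_R}e^{\ell\Lambda_R(u)}. \tag{A2}
$$

*Proof.* We have $\sum_j\mu_j^*=\sum_j\lambda_j$ and

$$
\log Ee^{uS_{\{1\}}(\mu)}=\sum_j\lambda_j\{(\mu_j/\mu_j^*)^u-1\}-u\sum_j(\mu_j-\mu_j^*).
$$

Over $\mathcal M_R$ this is maximized at $\mu_u=[\Pi_R\{\lambda(\mu^*)^{-u}\}]^{1/(1-u)}$, with value $\Lambda_R(u)$. Hence $\Lambda_R$ is a supremum of convex functions. Smoothness and the derivative at 0 follow from (2). If $\Pi_R\lambda=\mu^*$, then $\mu_u=\mu^*$ and $\Lambda_R\equiv0$.

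Define $\mathbb Q$ by the density $\exp\{uS_{(0,\ell]}(\mu_u)-\ell\Lambda_R(u)\}$. Under $\mathbb Q$ the counts are independent and Poisson with means $\tilde\lambda=\lambda(\mu_u/\mu^*)^u$, and $\Pi_R\tilde\lambda=\mu_u$. So in (A1) with $\mu=\mu_u$, each $V_A$ has $\mathbb Q$-mean $\ell|A|\mu_A$.

By the Chernoff bound, each of the independent terms of $\xi$ exceeds $x$ with $\mathbb Q$-probability at most $2e^{-x}$. Its exponential moment of order $u$ is therefore at most $(1+u)/(1-u)$. Since $Ee^{uG_R(\ell)}=e^{\ell\Lambda_R(u)}E_{\mathbb Q}e^{u\xi}$, (A2) follows. ∎

For a rival of an untied image, $\Lambda_R$ is thus negative on $(0,\eta_R)$ and positive on $(\eta_R,1)$.

**Lemma 2.** *Let $\lambda$ be untied and $\delta>0$. There are $c>0$ and a finite random variable $Z\ge0$ such that $S_{(0,\ell]}(\mu)\le Z-c\ell$ for all $\ell\ge1$ and all $\mu\in\bigcup_R\mathcal M_R$ with $|\mu-\mu^*|\ge\delta$.*

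*Proof.* Write $S_{(0,\ell]}(\mu)=\ell f(\bar y_\ell,\mu)$, where $\bar y_\ell$ is the mean image. On the stated closed set, $f(\lambda,\mu)<0$, because the best fit is unique. For $y$ near $\lambda$, $f$ is jointly upper semicontinuous and tends uniformly to $-\infty$ as $|\mu|\to\infty$. By compactness, $f(y,\mu)\le-c$ on that set for all $y$ near $\lambda$. Now $\bar y_\ell\to\lambda$ almost surely, and each $G_R(\ell)$ is finite. ∎

### A.2. Excursions to a Rival

In this section $\lambda$ is untied. Define

$$
U(x)=\sum_{R\text{ rival}}\ \sum_{\ell\ge1}P\{X_R(\ell)>x\}.
$$

The boundary case of Theorem 1(a) and the logarithm in Theorem 1(b) both come from the power of $x$ in the next bound.

**Lemma 3.** *For $0<v<\eta$, $U(x)\le C_ve^{-vx}$ for all real $x$. If $\eta<1$, then $U(x)\le Cx^{-\eta d'/2}e^{-\eta x}$ for $x\ge1$.*

*Proof.* By (A2), a rival $R$ contributes at most $C_ve^{-vx}$ for any $0<v<\eta_R$. This proves the first claim. For the second, it remains to treat a rival with $\eta_R=\eta$. We first show that

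$$
\sum_{\ell\ge1}P\{G_R(\ell)>y\}\le Ce^{-\eta y},\qquad y\ge0. \tag{A3}
$$

Use $\mathbb Q$ with $u=\eta$. Since $\Psi_R(\eta)=0$, the images $\mu_\eta$ and $\mu^*$ have the same total. Hence

$$
S_\ell:=S_{(0,\ell]}(\mu_\eta)=\sum_j\theta_jV_j,\qquad\theta=\log(\mu_\eta/\mu^*),
$$

where $V_j$ is the total count in cell $j$. Here $\theta\ne0$, since $\mu^*\in\mathcal M_R$ would make $R$ optimal. As $Ee^{\eta S_1}=1$, strict convexity shows that this walk has negative drift under $P$ and a drift $\gamma>0$ under $\mathbb Q$.

Let $\zeta=\sum_jh(V_j,\ell\tilde\lambda_j)$. The log-sum inequality gives $\xi\le\zeta$. With $\epsilon=\min\{\eta,(1-\eta)/3\}$, considering the two signs of $S_\ell-y$ separately gives

$$
P\{G_R(\ell)>y\}\le E_{\mathbb Q}\big[e^{-\eta S_\ell};\,S_\ell+\zeta>y\big]\le e^{-\eta y}E_{\mathbb Q}\,e^{(\eta+\epsilon)\zeta-\epsilon|S_\ell-y|}.
$$

By Stirling's formula, a Poisson variable of mean $x$ equals $k$ with probability at most $C(1+k)^{-1/2}e^{-h(k,x)}$. This is at most $Cx^{-1/2}e^{-(1-\epsilon)h(k,x)}$, because $h(k,x)\ge x/8$ for $k\le x/2$. Put $J=N_IN_W$ and regard $T=\zeta+|S_\ell-y|$ as a function of the count vector $V$. Then

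$$
P\{G_R(\ell)>y\}\le Ce^{-\eta y}\ell^{-J/2}\sum_Ve^{-\epsilon T}. \tag{A4}
$$

We use the inequality $h(k,x)\ge(\sqrt k-\sqrt x)^2$ twice. First, sum over one coordinate with $\theta_j\neq0$ using the term $|S_\ell-y|$, and then over the others using $\zeta$. This gives $\sum_Ve^{-\epsilon T/2}\le C\ell^{(J-1)/2}$.

Second, $|S_\ell-\gamma\ell|\le C(\zeta+\sqrt{\ell\zeta})$. With $r=|\sqrt\ell-\sqrt{y/\gamma}|$ it follows that

$$
r\max(r,\sqrt\ell)\le|\ell-y/\gamma|\le C(T+\sqrt{\ell T}),
$$

so $T\ge cr^2$. Thus (A4) is at most $Ce^{-\eta y}\ell^{-1/2}e^{-cr^2}$. Grouping the $\ell$ by the integer part of $\sqrt\ell$ proves (A3).

Now fix $v\in(\eta,1)$ and $\delta>0$ with $\delta\Lambda_R(v)\le(v-\eta)/2$. By (A2), lengths $\ell\le\delta x$ contribute at most $Cxe^{-(v+\eta)x/2}$ to $U(x)$. For $\ell>\delta x$, the event $X_R(\ell)>x$ requires $G_R(\ell)>x+\frac{d_R}2\log(\delta x)$. Applying (A3) and $d_R\ge d'$ proves the claim for large $x$. The first claim covers bounded $x$. ∎

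Set $\phi(x)=x^{-\eta_c/2}e^{-\eta_cx}$ if $\lambda$ is stable, and $\phi(x)=x^{-\eta d'/2}e^{-\eta x}$ otherwise. Lemma 3 gives $U\le C\phi$ on $[1,\infty)$ in both cases. For $H\ge1$, and $u$ in a compact subset of $(\min(\eta,\eta_c),1)$, it follows that

$$
\sum_{R\text{ rival}}\sum_\ell Ee^{u\min\{X_R(\ell),H\}}=\int_{-\infty}^Hue^{ux}U(x)\,dx\le Ce^{uH}\phi(H), \tag{A5}
$$

$$
\sum_{R\text{ rival}}\sum_\ell E\{X_R(\ell)-H\}^+=\int_H^\infty U(x)\,dx\le C\phi(H). \tag{A6}
$$

Define *capped* scores by $\tilde X_R=\min(X_R,H)$ for rivals and $\tilde X_R=X_R$ for optimal partitions. A tilde will mark any quantity computed from them. Capping allows exponential moments of order $u>\eta$. Write $\bar d=d/2$ and

$$
w(\ell)=e^{-u\Gamma}\sum_{R\in\mathcal F}Ee^{u\tilde X_R(\ell)}.
$$

By (A2), the optimal partitions contribute at most $Ce^{-u\Gamma}\ell^{-u\bar d}$ to $w(\ell)$. On an interval of length $\ell$, independence gives

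$$
E\sum_{\text{configurations with }K\text{ change points}}e^{u\tilde W}=e^{u\Gamma}\,w^{*(K+1)}(\ell), \tag{A7}
$$

where $*$ denotes convolution.

### A.3. The Best Score on One True Interval

Let $M(I)$ be the best score on an interval $I$. Let $M'(I)$ be the best score among configurations with at least one change point, and let $M=M((0,n'])$. Using one interval and an optimal partition gives $M\ge-C\log n$.

**Proposition A.1.** *Let $\lambda$ be stable and $\Gamma\ge\kappa\log n-1$.*

*(i) Whp, $M(I)\le C\log n$ for all intervals $I\subset(0,n']$.*

*(ii) For each $c_0>0$, the quantity*

$$
\max_{\alpha,\beta\ge0,\ \alpha+\beta\le n'/2}\big\{M((\alpha,n'-\beta])+\bar d\log n-c_0(\alpha+\beta)\big\}
$$

*is bounded above in probability. With $M'$ in place of $M$, it tends to $-\infty$ in probability.*

*Proof.* By monotonicity take $\Gamma=\kappa\log n-1$. Let $H=(2\kappa+\bar d)\log n=\eta_c^{-1}\log n$. The cap is exceeded somewhere with probability at most $nU(H)\le C(\log n)^{-\eta_c/2}$. We may therefore work with capped scores.

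Choose $u$ so that $n^{u(\kappa+\bar d)}=n\log\log n$. Then $u\to1/(\kappa+\bar d)$, which lies strictly between $\eta_c$ and $\min(1,1/\bar d)$. By (A5),

$$
\epsilon_n:=\sum_{\ell\le n}w(\ell)\le Cn^{-u\kappa}\{n^{1-u\bar d}+e^{uH}\phi(H)\}\le\frac{C}{\log\log n}+\frac{C\log\log n}{(\log n)^{\eta_c/2}}\longrightarrow0 .
$$

So (A7) gives $Ee^{u\tilde M(I)}\le e^{u\Gamma}$ for every $I$ when $n$ is large. A union bound proves (i).

For (ii), apply (A2) with exponent $\eta_c/2$. A rival then satisfies $Ee^{u\tilde X_R(\ell)}\le Ce^{uH-c\ell}$. Hence $w(\ell)\le Ce^{-u\Gamma}\ell^{-u\bar d}$ for $\ell\ge\sqrt n$.

Let $n'/2\le\ell\le n'$. Among $K+1$ lengths summing to $\ell$, one is at least $\ell/(K+1)$. For $K+1\le\ell/\sqrt n$, therefore, (A7) is at most $C(K+1)^2n^{-u\bar d}\epsilon_n^K$. For larger $K$ it is at most $e^{u\Gamma}\epsilon_n^{K+1}$, and the sum of these terms decays faster than any power of $n$. Uniformly over $|I|\ge n'/2$ we obtain

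$$
Ee^{u\{\tilde M(I)+\bar d\log n\}}\le C,\qquad Ee^{u\{\tilde M'(I)+\bar d\log n\}}\to0 .
$$

Multiply by $e^{-uc_0(\alpha+\beta)}$, sum over $\alpha$ and $\beta$, and apply Markov's inequality. ∎

**Proposition A.2.** *Let $\lambda$ be untied with $\eta<\eta_c$. Let $\Gamma=\kappa\log n+z$ with $z$ fixed, and put*

$$
L=L(\Gamma)=\big(e^{2\Gamma}\Gamma^{d'/2}\big)^{\eta/(1-\eta\bar d)}.
$$

*For every $\epsilon>0$ there are constants $c,C_\epsilon$, independent of $z$, such that*

$$
\liminf_{n\to\infty}P\big(cn/L\le M\le C_\epsilon n/L\big)\ge1-\epsilon .
$$

*Proof.* Since $\eta<\eta_c$, the ratio $n/L$ exceeds a positive power of $n$. Terms of order $\log n$ are therefore negligible.

*Upper bound.* Take $H=2\Gamma+\bar d\log L$. Then $H\asymp\Gamma$ and $e^{\eta H}\Gamma^{\eta d'/2}=L$, so $\phi(H)\le C/L$. We have

$$
M\le\tilde M+\sum_I\sum_{R\text{ rival}}\{X_R(I)-H\}^+ ,
$$

and by (A6) the double sum has mean at most $Cn/L$.

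For a constant $\delta>0$ define $u$ by $e^{u\Gamma}L^{u\bar d}=\delta L$. Whatever $\delta$ is, $u\to2\eta/(1+\eta\bar d)$. This limit lies strictly between $\eta$ and $\min(1,1/\bar d)$, because $\eta<1/2$ and $\eta\bar d<1$. For $\omega>0$, (A5) gives

$$
\sum_\ell w(\ell)e^{-\omega\ell/L}\le Ce^{-u\Gamma}\Big\{(L/\omega)^{1-u\bar d}+\frac{e^{uH}}L\Big\}=\frac{C}{\delta\,\omega^{1-u\bar d}}+C\delta .
$$

Choose $\delta$ small and then $\omega$ large, so that this is at most $1/2$. Summing (A7) over $K$ gives $Ee^{u\tilde M}\le e^{u\Gamma+\omega n/L}$. Markov's inequality, applied to $e^{u\tilde M}$ and to the double sum, proves the upper bound.

*Lower bound.* Take a rival with $\eta_R=\eta$ and $d_R=d'$, together with the walk $S_t$ and measure $\mathbb Q$ of Lemma 3. Let $\sigma$ be the first time that $S_t>x$, and let

$$
E_x=\{\sigma\le2x/\gamma,\quad S_\sigma\le x+C_0,\quad S_t>0\text{ for }1\le t\le\sigma\}.
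$$

Under $\mathbb Q$ the walk stays positive forever with positive probability, and $\sigma/x\to1/\gamma$. Its mean overshoot is at most $E_{\mathbb Q}(S_1^+)^2/\gamma$ for every $x\ge0$ (Lorden 1970). Hence $\mathbb Q(E_x)\ge c$ for a suitable $C_0$ and all large $x$. Changing measure at time $\sigma$ gives $P(E_x)\ge ce^{-\eta x}$.

Under $P$, the weak descending ladder epochs cut the walk into i.i.d. cycles of finite mean length. The event $E_x$ is determined by one cycle. A block of $B$ frames contains the first $\lfloor cB\rfloor$ cycles with probability tending to 1 as $B\to\infty$. Set $x=\eta^{-1}\log B-C_1$ with $C_1$ large. Then, with probability at least $1/2$, the block contains an interval of length at most $2x/\gamma$ on which $G_R>x$.

Take $B=\lceil C_*L\rceil$, and lay out disjoint blocks with one unused frame before and after each. Whp at least $k_n=\lfloor n'/(3B)\rfloor$ blocks contain such an interval. Fit $R$ on $k_n$ of these intervals. On the $k_n+1$ gaps, fit an optimal partition of dimension $d$, for which $G\ge0$.

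By concavity, the logarithms of the gap lengths sum to at most $(k_n+1)\log(3B)$. Since $x\le C\Gamma$,

$$
\begin{aligned}
M&\ge k_n\Big\{(\eta^{-1}-\bar d)\log B-2\Gamma-\frac{d'}2\log\Gamma-C\Big\}-C\log n\\
&\ge k_n\{(\eta^{-1}-\bar d)\log C_*-C\}-C\log n .
\end{aligned}
$$

For large $n$ the constant $C$ does not depend on $C_*$ or $z$. Taking $C_*$ large finishes the proof. ∎

**Proposition A.3.** *Let the expected counts be $s\lambda$, with $s=s_n$ bounded away from zero. For every positive $\lambda$ and every $\Gamma>0$,*

$$
E(M-\Gamma)^+\le Cns/\Gamma .
$$

*If $\lambda$ is tied, $\Gamma\ge\max(\log n,\sqrt s)$ and $\Gamma^2/s=o(n)$, then $M\ge cns/\Gamma$ whp. The constants do not depend on $s$ or $\Gamma$.*

*Proof.* The function $g(I)=\max_RG_R(I)$ is nonnegative and subadditive. Scaling the image by $s$ multiplies $\Lambda_R$ by $s$, and Lemma 1 gives $\Lambda_R(u)\le Cu^2$ on $[0,1/2]$. Taking $u=c(|I|s)^{-1/2}$ in (A2) yields $Eg(I)^4\le C(|I|s)^2$.

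We use a standard dyadic decomposition. Let $\ell_0=\Gamma^2/s$. For $\ell=1,2,4,\dots$, put $\vartheta_\ell=c\Gamma(\ell/\ell_0)^{1/4}$ if $\ell\le\ell_0$ and $\vartheta_\ell=0$ otherwise, with $c$ small enough that $2\sum_\ell\vartheta_\ell\le\Gamma$. Every interval is a disjoint union of dyadic intervals, at most two of each length. Hence

$$
M-\Gamma\le\sum_{I\text{ dyadic}}\{g(I)-\vartheta_{|I|}\}^+ .
$$

With sums over dyadic $\ell$, the mean of the right side is at most

$$
C\sum_{\ell\le\ell_0}\frac n\ell\,\frac{(\ell s)^2}{\vartheta_\ell^3}+C\sum_{\ell>\ell_0}\frac n\ell\sqrt{\ell s}\le\frac{Cns}\Gamma .
$$

Now let $\mu'$ be a second best fit to $s\lambda$. Then $S_I(\mu')$ has mean zero, variance a positive multiple of $|I|s$, and fourth moment at most $C(|I|s)^2$. Hölder's inequality gives $ES_I(\mu')^+\ge c\sqrt{|I|s}$.

Cut time into blocks of length $B=\lceil C_*\Gamma^2/s\rceil$. Use the better of $\mu'$ and $\mu^*$ on each block, and $\mu^*$ on the remainder. Each interval costs at most $C\Gamma$ in penalties. By Chebyshev's inequality, whp

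$$
M\ge\lfloor n'/B\rfloor(c\sqrt{C_*}-C)\Gamma-C\Gamma .
$$

Take $C_*$ large and note that $B\le2C_*\Gamma^2/s$. ∎

### A.4. Proof of Theorem 1

Now let $M(\Gamma)$ be the best score on the whole series, and $M_k(\Gamma)$ the best score on the $k$th true interval. Joining configurations adds $K^o$ change points. Cutting a configuration at the true change points cannot lower the sum of the $G$ terms, and adds at most $K^o$ terms $c_R+\frac{d_R}2\log|I|$. Hence

$$
\sum_kM_k(\Gamma)-K^o\Gamma\le M(\Gamma)\le\sum_kM_k(\Gamma)+C\log n. \tag{A8}
$$

Fix $\Gamma=\kappa\log n$. Evaluating the fitted configuration at another penalty $\Gamma'$ gives

$$
M(\Gamma')\ge M(\Gamma)-(\Gamma'-\Gamma)\hat K. \tag{A9}
$$

*Part (a).* Let $2\delta>0$ be the smallest distance between consecutive best fits. Cut the fitted intervals into pieces at the true change points. If a true change point is not a fitted one, the same fitted image is used on both sides of it. On at least one side this image is at distance $\delta$ or more from the best fit. Mark the adjacent piece on one such side. When $K^o=0$ nothing is marked.

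Let $\ell^\#$ be the total marked length. Apply Lemma 2 forward and backward from each true change point. The marked pieces then contribute at most $O_P(1)-c\ell^\#$ to the sum of the $G$ terms.

The unmarked pieces of the $k$th true interval form a configuration on a possibly empty interval $(\tau^o_{k-1}+\alpha_k,\tau^o_k-\beta_k]$. Proposition A.1(i) gives $M(\Gamma)\le O_P(\log n)-c\ell^\#$. Since $M(\Gamma)\ge-C\log n$, we get $\ell^\#=O_P(\log n)$.

So whp no true interval is entirely marked, and no piece is marked twice. A fitted interval that straddles $i$ true change points then has $i+1$ pieces, exactly one of them unmarked. Let $K_k$ and $W_k$ be the number of change points and the score of the $k$th unmarked configuration. Then $\hat K=K^o+\sum_kK_k$. Each fitted interval has at least the length penalty of its unmarked piece, so

$$
M(\Gamma)\le\sum_kW_k-K^o\Gamma-c\ell^\#+O_P(1).
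$$

The true change points, with optimal partitions of smallest dimension, score at least $-K^o\Gamma-\sum_k\bar d_k\log n-C$. As $\ell^\#=\sum_k(\alpha_k+\beta_k)$,

$$
\sum_k\Big\{W_k+\bar d_k\log n-\frac c2(\alpha_k+\beta_k)\Big\}\ge\frac c2\ell^\#-O_P(1).
$$

By Proposition A.1(ii), $\ell^\#=O_P(1)$ and whp every $K_k$ is zero. In that case $\hat K=K^o$ and $|\hat\tau_k-\tau_k^o|\le\ell^\#$.

*Part (b).* The rate $r_n$ has the order of the largest $n/L(\Gamma)$ over the unstable images. At every penalty of at least $\Gamma-1$, stable intervals contribute $O_P(\log n)=o_P(r_n)$ to (A8). Proposition A.2 and (A9) give

$$
\hat K\le M(\Gamma-1)-M(\Gamma)=O_P(r_n).
$$

For $z>0$ we have $L(\Gamma+z)\ge e^{2\eta z}L(\Gamma)$, while the constants of Proposition A.2 do not depend on $z$. Given $\epsilon>0$, we can therefore fix $z$ so that, with probability at least $1-\epsilon$ for large $n$,

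$$
M(\Gamma)\ge cr_n\quad\text{and}\quad M(\Gamma+z)\le cr_n/2 .
$$

On this event (A9) gives $\hat K\ge cr_n/(2z)$.

*Part (c).* By (A8), (A9) and Proposition A.3,

$$
\hat K\Gamma/2\le M(\Gamma/2)-M(\Gamma)=O_P(ns/\Gamma).
$$

Together with $\hat K<n$, this is the upper bound.

For the lower bound put $\Gamma_0=\max(\Gamma,\sqrt s)$, so that $\Gamma_0=o(ns/\Gamma_0)$. Whp $M(\Gamma)\ge M(\Gamma_0)\ge cns/\Gamma_0$. For a large constant $z$, Markov's inequality gives $M(z\Gamma_0)\le cns/(2\Gamma_0)$ with probability at least $1-\epsilon$ for large $n$. Then (A9) gives $\hat K\ge cns/(2z\Gamma_0^2)$, which has the stated order. ∎

### A.5. Proof of Theorem 2

We first show that whp, for each $k$, some fitted partition is optimal for $\lambda^{(k)}$. By Lemma 1 there is a small $u>0$ with $\Lambda_R(u)\le-2c$ for all rivals, whether or not the image is tied. Use (A7) without capping and with $w$ restricted to rivals. Then $\sum_\ell w(\ell)e^{c\ell}\le Ce^{-u\Gamma}\le1/2$ for large $n$.

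Hence whp every configuration on the $k$th true interval that uses only rivals scores at most $-cn$. By Proposition A.3 the other true intervals score at most $o_P(n)$. After cutting as in (A8), a fit using only rivals on the $k$th interval would contradict $M(\Gamma)\ge-C\log n$.

So whp $\hat R$ belongs to the finite set of partitions $Q$ that refine an optimal partition $R_k$ of every $\lambda^{(k)}$. Suppose such a $Q$ had $\Pi_Q\lambda^{(k)}=\Pi_Q\lambda^{(k+1)}$. The two images would then have the same averages over $R_k$, and the same averages over $R_{k+1}$. Since

$$
D(R)=\sum_j\lambda_j\log\lambda_j-\sum_j(\Pi_R\lambda)_j\log(\Pi_R\lambda)_j,
$$

the difference $D(R_k)-D(R_{k+1})$ would be the same for both images. It is nonpositive for one and nonnegative for the other, so it would vanish. Then $\Pi_{R_k}\lambda^{(k)}$ would be a best fit of both, contrary to Assumption 2.

Thus Assumption 2 holds for the family $\{Q\}$, which has no rivals. Apply Theorem 1(a) to each of the finitely many $Q$. ∎

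### A.6. Proof of Theorem 3

The vectors $\varepsilon_t=(y_{\cdot,t}-s\lambda)/\sqrt s$ converge in law to independent, centered, nondegenerate normal vectors. Let $\mu^*$ be a best fit to $\lambda$. In (A1) with $\mu=s\Pi_R\lambda$ we have $\xi=O_P(1)$, so

$$
G_R(I)=-s|I|\{D(R)-\min_{\mathcal F} D\}+\sqrt s\sum_{t\in I}\big\langle\varepsilon_t,\log(\Pi_R\lambda/\mu^*)\big\rangle+\xi .
$$

There are finitely many configurations, so whp no rival is used.

In case (a) only $\xi$ remains. By Taylor expansion it converges, jointly over intervals, to the stated quadratic form. Different sets of change points give different quadratic forms, so the limiting maximizer is almost surely unique. This proves (a).

In case (b), a configuration whose partition at frame $t$ has best fit $v_t$ scores

$$
\sqrt s\sum_t\langle\varepsilon_t,\log(v_t/\mu^*)\rangle+O_P(1).
$$

Every sequence $(v_t)$ is attainable. So whp each $v_t$ maximizes its own term, and in the limit this maximizer is unique. The limiting maximizers are i.i.d. By symmetry of the normal law, a given best fit $v$ beats any one other with probability $1/2$, so it wins with probability $p_v\le1/2$. Consecutive winners differ with probability $1-\sum_vp_v^2\ge1/2$, and each difference forces a change point. ∎

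### A.7. Proof of Theorem 4

Let $\varphi$ be smooth and strictly convex, with $\varphi(1)=\varphi'(1)=0$. Let $g$ equal 1 off the sources and converge, as $\Delta\to\infty$, to $x_i>1$ at source $i$. Put $F(R)=\sum_{\text{pixels}}\varphi(\Pi_Rg)$.

A region without a source contributes zero to $F$. A region of area $a$ on which $g-1$ sums to $b>0$ contributes $a\varphi(1+b/a)$. This is strictly decreasing in $a$ and is $O(1/a)$. The area of the largest region tends to infinity, as does that of any connected region holding two sources. Therefore, uniformly over $R\in\mathcal F$,

$$
F(R)=\sum_i a_i\,\varphi\Big(1+\frac{x_i-1}{a_i}\Big)+o(1),
$$

where the sum is over at most $m$ sources, each the only source in a region of area $a_i$.

For large $\Delta$, any $m$ source pixels can be isolated, because their complement is connected. Let $R^*$ isolate sources $1,\dots,m$. If $\min_{i\le m}x_i>\max_{i>m}x_i$, then $R^*$ is the unique maximizer of $F$ for large $\Delta$. If the reverse strict inequality holds, it is not a maximizer.

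Taking $\varphi(x)=x\log x-x+1$ and $g=\rho$ shows that $R^*$ is the only optimal partition. Thus $d=N_W(m+1)$.

Next fix $u\in(0,1)$ and $p=1/(1-u)$. Let $\bar\rho\to1$ be the mean of $\rho$ over the large region of $R^*$. Take

$$
\varphi(x)=x^p-1-p(x-1),\qquad g=\rho\,(\bar\rho/\Pi_{R^*}\rho)^u .
$$

Then $x_i=\rho_i^{1-u}$ for $i\le m$ and $x_i=\rho_i$ for $i>m$. By (2), $\Psi_R(u)$ is a positive multiple of $F(R)-F(R^*)$. So for large $\Delta$, $\eta>u$ if $\rho_m^{1-u}>\rho_{m+1}$, and $\eta<u$ if $\rho_m^{1-u}<\rho_{m+1}$. This gives the limit of $\eta$.

Finally, the logarithms of the power-law draws are exponential with rate $\alpha$. By Rényi (1953), the vector $(\alpha\log\rho_i)_i$ has the law of $(\sum_{l=i}^qE_l/l)_i$, with $E_l$ independent standard exponentials. The limit of $\eta$ exceeds $\eta_c$ exactly when

$$
E_m>\theta\sum_{l=m+1}^q\frac{E_l}l,\qquad\theta=\frac{m\eta_c}{1-\eta_c}=\frac{2m}{d+4\kappa-2},
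$$

and equality has probability zero. This event has probability $\prod_{l=m+1}^qEe^{-\theta E_l/l}=\prod_{l=m+1}^ql/(l+\theta)$. Bounded convergence finishes the proof. ∎
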